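# When Can Minor Leaders Be Neglected? A Sharp Gevrey Threshold for the Mean-Field Limit of Stackelberg–Nash Hierarchies

Claude

*Autonomous unpublished manuscript*

**Abstract.** A major leader and $N$ minor agents, coupled through a linear aggregate, commit to open-loop controls in $K$ successive tiers. Assume that the individual problems are uniformly convex, that the costs are quadratic or Lipschitz in the aggregate, and that the mean-field consistency condition of every subgame is uniformly well posed. For costs of Gevrey class $\sigma$ and $K^{\sigma-1}\le cN$, we prove that the exact equilibrium exists, is unique, and lies within $O(1/N)$ of the solution in which the minor agents take the aggregate as given. For $\sigma<2$, which includes linear-quadratic stochastic games, this covers every order of moves when $N$ is large. The condition is sharp for each $\sigma>2$. In a scalar game, an arbitrarily small Gevrey-$\sigma$ perturbation makes exact equilibria converge to an explicit limit that is not the mean-field equilibrium, once $K^{\sigma-1}/N\to\infty$. We also show that, in Hilbert spaces and under an externality condition, the worst-case error of $\varepsilon$-equilibria has exponent exactly $2^{-K}$ for $\varepsilon\ge C/N$.

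## 1. Introduction

Fix a horizon $T$ and independent Brownian motions $W_0,\dots,W_N$. Si, Huang and Wu [1] study a major leader and $N=N_l+N_f$ minor agents, divided into minor leaders and followers. A minor agent has the state and cost

$$dX_i=(AX_i+Bu_i+E_1\mu)\,dt+(CX_i+Du_i+E_2\mu)\,dW_i,\tag{1.1}$$

$$\tfrac12\mathbb E\Big\{\int_0^T\big(\|X_i-\rho\|_Q^2+\|u_i\|_R^2\big)dt+\|X_i(T)\|_H^2\Big\}.\tag{1.2}$$

The coefficients depend on the agent's group, $\mu$ is the state-average of that group, and $\rho$ is a convex combination of the major state $X_0$ and the two averages. The major leader's data are of the same type. Controls are announced in three tiers: minor leaders, major leader, followers [1, Definition 2.1].

The solution in [1] rests on a principle: *a minor leader may ignore the reactions of those who move after him.* It is tested there against unilateral deviations with the other controls held fixed. Whether the exact hierarchical equilibrium exists and obeys the principle is not addressed. We study this question for an arbitrary order of moves and for nonlinear costs. The answer depends on a precise balance between the depth of the hierarchy and the regularity of the costs.

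The following special cases have been studied before.

(*One leader and a large population*) Approximate equilibria and convergence results are given in [2, 3, 4]. In these works the number of tiers does not grow with $N$.

(*Sequential oligopolies and contests*) Robson [5] proved a competitive limit for long Stackelberg chains, and [6] gives rates for linear and quadratic production costs. Hinnosaar [7] solved scalar contests with any number of tiers by inverting the best-response maps. This is the closest earlier work, and our recursion (3.1) is his device in a more general setting. Khan et al. [8] point out that each further tier brings higher derivatives into the optimality conditions, and they discard these terms for computation.

(*Small agents who remain pivotal*) Perfect observation can keep small agents from being negligible [9], and punishments produce non-mean-field limits in ergodic games [10]. A jump in the benefit can sustain contributions to a public good [11]. In our counterexample the horizon is finite and the data are smooth. The jump is created by backward induction itself.

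(*Approximate equilibria*) The idea that small optimization errors can sustain cooperation is due to Radner [12]; see also Conlon [13].

The argument has three steps.

**Step 1.** Written in terms of the final aggregate, backward induction becomes an explicit recursion that loses one derivative per tier.

**Step 2.** For minor tiers this loss carries a factor $1/N$. We absorb it by shrinking the radius of a truncated Gevrey norm, in the spirit of the abstract Cauchy–Kovalevskaya theorem [14].

**Step 3.** Beyond the threshold, a maximum principle shows that a flat perturbation grows geometrically until it becomes a jump. The jump then grows to order one.

Under (H1)–(H3) below, the main results are as follows.

- If $K^{\sigma-1}\le cN$, the exact equilibrium exists, is unique, and satisfies the principle up to $O(1/N)$ (Theorem 4.1). Under solvability conditions on the limiting problem, this applies to the model of [1] with any order of moves (Corollary 4.1).
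- For every $\sigma>2$ there are scalar games in which the principle fails when $K^{\sigma-1}/N\to\infty$ (Theorem 6.1). If the agents move one at a time, it fails for *every* exact equilibrium, on an interval of initial states. Thus $C^\infty$ costs do not suffice, and the critical Gevrey index is $2$.
- In Hilbert spaces, an $\varepsilon$-equilibrium with $\varepsilon\ge C/N$ has error $O(\varepsilon^{2^{-K}})$ whenever this quantity is small. This order is attained when there is no major leader and the agents can benefit one another (Theorem 5.1).

Section 2 formulates the game, and Section 3 solves a single tier. Section 4 proves convergence, Section 5 treats $\varepsilon$-equilibria, and Section 6 proves sharpness.

## 2. Preliminary and formulation

The spaces in a game are all of one of two kinds:

(a) real Hilbert spaces, with $|h|_*=|h|$;

(b) spaces $L^\infty(\nu;\mathbb R^d)$ with $\nu$ finite, where $|\cdot|$ is the supremum norm, $|\cdot|_*$ is the $L^1$ norm, and $\langle\cdot,\cdot\rangle$ is the $L^2$ product.

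Kind (b) is needed only for nonlinear stochastic costs (Example 4.1).

For a $j$-linear form $S$, let $\|S\|$ be the least constant such that
$$|S(h_1,\dots,h_j)|\le\|S\|\,|h_l|_*\prod_{l'\ne l}|h_{l'}|\qquad\text{for every }l.$$
Vectors, operators and multilinear maps are identified with forms through $\langle\cdot,\cdot\rangle$. In case (a) this is the usual norm. In both cases it is invariant under adjoints and submultiplicative under substitution. Also $|S(h,h)|\le2\|S\|\langle h,h\rangle$, by the Riesz–Thorin theorem in case (b). *Smooth* means $C^\infty$ with every derivative locally bounded in this norm.

We use the Hadamard–Lévy theorem: a $C^1$ map of Banach spaces whose derivative has a uniformly bounded inverse is a global diffeomorphism.

Agent $i\in\{0,\dots,N\}$ chooses $u_i\in\mathcal U_i$. The *aggregate* is
$$m=s+\sum_{i=0}^N\omega_iL_iu_i\in\mathcal H,\qquad \omega_0=1,\quad\omega_i=1/N\ \ (i\ge1),\tag{2.1}$$
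where $s$ is given and the $L_i$ are linear. Minor agent $i$ minimizes $J_i(u_i,m)$. The major leader minimizes $\frac12\langle R_0u_0,u_0\rangle+f(m)$, where $R_0=R_0^*$. She may be absent.

A *hierarchy* is an ordered partition $\mathcal T_1,\dots,\mathcal T_K$ of the agents in which the major leader is alone in her tier $k_0$. The *partial aggregate* faced by tier $k$ is (2.1) with the sum restricted to earlier tiers.

**Definition 2.1.** A strategy of $i\in\mathcal T_k$ maps the controls of the earlier tiers to $\mathcal U_i$. A strategy profile is an *$\varepsilon$-equilibrium* if, after any history, no agent of the tier about to move can lower his cost by more than $\varepsilon$ by changing his control, the later tiers reacting according to their strategies. For $\varepsilon=0$ it is an *exact equilibrium*.

With three tiers and $\varepsilon=0$, this is the Stackelberg–Nash–Cournot equilibrium of [1, Definition 2.1], with Nash play inside each tier.

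Fix $M\ge1$ and $\sigma\ge1$. Unless stated otherwise, the positive constants $c,C$ depend only on $M$ and $\sigma$.

**(H1)** The quantities $\|L_i\|$, $\|R_0^{\pm1}\|$, $|\nabla J_i(0,0)|$, $|\nabla f(0)|$ and $\|(D_u^2J_i)^{-1}\|$ are at most $M$, and $D_u^2J_i\ge M^{-1}I$.

**(H2)** The costs are smooth, with $\|D^jJ_i\|,\|D^jf\|\le M^j(j!)^\sigma$ for $j\ge2$. Moreover, either all costs are polynomials of degree at most two (*quadratic case*), or $|\nabla_mJ_i|,|\nabla f|\le M$ everywhere (*Lipschitz case*).

### 2.1. The mean-field solution

Let $u=\beta_i(m,p)$ be the unique solution of $\nabla_uJ_i(u,m)+p=0$, and put
$$b_i(m)=\beta_i(m,0),\qquad\gamma_i(m,p)=\nabla_mJ_i(\beta_i(m,p),m).$$
Thus $b_i(m)$ is the best response to a frozen aggregate. Starting from $\bar\Psi_{K+1}=\mathrm{id}$, define
$$\bar\Psi_k=\bar\Psi_{k+1}-\sum_{i\in\mathcal T_k}\omega_iL_ib_i,\qquad b_0=-R_0^{-1}L_0^*\big((D\bar\Psi_{k_0+1})^{-1}\big)^*\nabla f .$$
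The equation $\bar\Psi_k(m)=y$ is the consistency condition for tiers $k,\dots,K$ facing $y$. We assume that it is well posed and that the major leader's mean-field problem is uniformly convex.

**(H3)** $\|D\bar\Psi_k(m)^{-1}\|\le M$ for all $k$ and $m$. With $\bar G_k=\bar\Psi_k^{-1}$,
$$R_0+L_0^*D^2(f\circ\bar G_{k_0+1})L_0\ge M^{-1}I.$$

For instance, in case (a) without a major leader, (H3) holds for all hierarchies if $\langle L_iDb_i\,h,h\rangle\le(1-M^{-1})|h|^2$.

The *mean-field solution* is $\bar m=\bar G_1(s)$, $\bar u_i=b_i(\bar m)$. It depends on the hierarchy only through the set of agents who follow the major leader.

For any play from tier $k$ onward, with partial aggregate $y$ and final aggregate $m$,
$$\bar\Psi_k(m)-y=\sum_{l\ge k}\sum_{i\in\mathcal T_l}\omega_iL_i\big(u_i-b_i(m)\big).$$
Consequently, with the maximum taken over these agents,
$$|m-\bar G_k(y)|\le2M^2\max_i|u_i-b_i(m)|.\tag{2.2}$$

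### 2.2. Truncated Gevrey norms

Given a base point $m_0$, set
$$\|F\|_{r,q}=\sum_{j=0}^q\frac{r^j}{(j!)^\sigma}\|D^jF(m_0)\|.$$
This is convex and nondecreasing in $r\ge0$. By Leibniz's rule it is submultiplicative. Faà di Bruno's formula, together with $j!\,n_1!\cdots n_j!\le(n_1+\dots+n_j)!$ for $n_l\ge1$, gives
$$\|F\circ Z\|_{r,q}\le\sum_{j=0}^q\frac{\|D^jF(Z(m_0))\|}{(j!)^\sigma}\big(\|Z\|_{r,q}-|Z(m_0)|\big)^j.\tag{2.3}$$
Comparing coefficients gives
$$\|DF\|_{r,q-1}\le q^{\sigma-1}\partial_r\|F\|_{r,q},\qquad\|DF\|_{r/2,q-1}\le Cr^{-1}\|F\|_{r,q}.\tag{2.4}$$
In the Lipschitz case every base point is called *admissible*. In the quadratic case only $m_0=0$ is.

**Lemma 2.1.** *There are $r_0\in(0,1)$ and $C_0\ge1$, depending only on $M,\sigma$, such that the following hold at admissible base points, for all $q$ and $r\le r_0$.*

(i) *The $\|\cdot\|_{r,q}$ norms of $\nabla f$, $Db_i$ $(0\le i\le N)$, $(D\bar\Psi_k)^{-1}$ and $D^2\bar\Psi_k$ are at most $C_0$.*

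(ii) *If $\|p\|_{r,q}\le r_0$, then $\|F(\cdot,p(\cdot))\|_{r,q}\le C_0$ for $F=\gamma_i,\ D\gamma_i,\ D\beta_i,\ D^2\beta_i$.*

*Proof.* Write $x=(m,p)$ and fix a point on the graph of $\beta_i$. We have $\beta_i=\Xi(x,\beta_i)$, where $\Xi=u-(D_u^2J_i)^{-1}(\nabla_uJ_i+p)$ with the Hessian frozen at that point. There $D_u\Xi=0$.

Let $a(r)$ be $\|\beta_i\|_{r,q}$ without its constant term. By (2.3), $a\le Cr+C(r+a)^2$ as long as $r+a\le1/C$. Since $a$ is continuous and $a(0)=0$, we get $a\le2Cr$ for small $r$, uniformly in $q$. Hence $\|D^j\beta_i\|\le C^j(j!)^\sigma$ for $j\ge1$. By (2.3) the same holds for $\gamma_i$. Also $|\gamma_i(m_0,p)|\le C$ for admissible $m_0$ and $|p|\le1$. Another use of (2.3) proves (ii).

Bounds of the form $C^{j+1}(j!)^\sigma$ are preserved by averages, products and differentiation. By the Neumann series they are also preserved by inversion of an operator with bounded inverse. Each function in (i) is built from $\nabla f$ and the minor agents' $Db_i$ by a bounded number of these operations. Indeed, the minor agents enter only through sums of total weight at most one, and the major leader enters once. ∎

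In the quadratic case $b_i$ and $\bar\Psi_k$ are affine. So in both cases $\|Db_i\|$ and $\|D^2\bar\Psi_k\|$ are bounded everywhere, and $1+|\bar G_k(y)|$ is comparable to $1+|y|$.

## 3. Open-loop strategies

We construct maps $\Psi_k$ such that tiers $k,\dots,K$, facing $y$, produce the final aggregate $G_k(y)=\Psi_k^{-1}(y)$. They are given by
$$\Psi_{K+1}=\mathrm{id},\qquad\Psi_k=\Psi_{k+1}-\sum_{i\in\mathcal T_k}\omega_iL_i\hat u_i,\tag{3.1}$$
with $\hat u_i$ defined below. Put $\mathcal E_k=D\Psi_k-D\bar\Psi_k$.

In this section $k$ is fixed and $N\ge C$. We assume that $\Psi_{k+1}$ is smooth, is affine in the quadratic case, and satisfies
$$\|\mathcal E_{k+1}\|+\|D\mathcal E_{k+1}\|\le\delta\quad\text{everywhere},\tag{3.2}$$
for a small $\delta=\delta(M,\sigma)$. Write $\Gamma=(D\Psi_{k+1})^{-1}$ and $\bar\Gamma=(D\bar\Psi_{k+1})^{-1}$. Then $\|\Gamma\|\le2M$, so $G_{k+1}$ exists, and its first two derivatives are bounded by $C$. We also assume that the later tiers respond by $G_{k+1}$.

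### 3.1. A tier of minor agents

By the contraction principle, the equation
$$p_i(m)=\tfrac1NL_i^*\Gamma(m)^*\gamma_i(m,p_i(m))\tag{3.3}$$
has a unique solution, which is smooth. Set $\hat u_i(m)=\beta_i(m,p_i(m))$.

**Proposition 3.1.** *The Nash equilibria of tier $k$ facing $y$ are exactly the profiles $(\hat u_i(m))_{i\in\mathcal T_k}$ with $\Psi_k(m)=y$. The resulting final aggregate is $m$.*

*Proof.* Given the other controls, agent $i$ minimizes $u\mapsto J_i(u,G_{k+1}(y'+L_iu/N))$ for some $y'$. The Hessian is $D_u^2J_i+O(1/N)$. Here the term containing $\nabla_mJ_i$ and $D^2G_{k+1}$ is $O(N^{-2})$ in the Lipschitz case and zero in the quadratic case.

The function is therefore strictly convex, and optimality is equivalent to
$$\nabla_uJ_i(u_i,m)+\tfrac1NL_i^*\Gamma(m)^*\nabla_mJ_i(u_i,m)=0.$$
This says $u_i=\hat u_i(m)$. For such controls, $m=G_{k+1}(y+\frac1N\sum L_iu_i)$ is equivalent to $\Psi_k(m)=y$. ∎

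### 3.2. The major leader

For $k=k_0$, set $\hat u_0=-R_0^{-1}L_0^*\Gamma^*\nabla f$.

**Proposition 3.2.** *The optimal controls of the major leader facing $y$ are exactly the $\hat u_0(m)$ with $\Psi_k(m)=y$. The resulting final aggregate is $m$.*

*Proof.* At the point $\Psi_{k+1}(m)$, the Hessian of $f\circ G_{k+1}$ is
$$h\mapsto D^2f(\Gamma h,\Gamma h)-\big\langle\nabla f,\Gamma D^2\Psi_{k+1}(\Gamma h,\Gamma h)\big\rangle,$$
with all terms evaluated at $m$. The last term vanishes in the quadratic case. By (3.2), this Hessian is within $C\delta$ of that of $f\circ\bar G_{k+1}$ at $\bar\Psi_{k+1}(m)$. By (H3), the major leader's reduced cost is strictly convex. Its stationarity condition is $u_0=\hat u_0(m)$, and we conclude as before. ∎

For either kind of tier, $\Psi_k$ is smooth, and it is affine in the quadratic case.

## 4. The Consistency Condition System

We now compare the exact condition $\Psi_k(m)=y$ with its mean-field counterpart.

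**Theorem 4.1.** *Assume (H1)–(H3). There are $c,C>0$, depending only on $M,\sigma$, such that if*
$$K^{\sigma-1}\le cN,$$
*then the game has a unique exact equilibrium. It satisfies*
$$|m-\bar m|+\max_i|u_i-\bar u_i|\le C(1+|s|)/N.$$
*Moreover, for every $k$,*
$$|G_k(y)-\bar G_k(y)|\le C(1+|y|)/N,\qquad\|\mathcal E_k\|+\|D\mathcal E_k\|\le C/N.$$
*In the Lipschitz case the factors $1+|s|$ and $1+|y|$ can be omitted.*

Since $K\le N+1$, the depth condition is automatic for large $N$ when $\sigma<2$.

*Proof.* For a minor tier let $w_k=|\mathcal T_k|/N$. Define radii by
$$r_{K+1}=r_0,\qquad r_k=r_{k+1}-\tfrac14r_0w_k\ \ (k\ne k_0),\qquad r_{k_0}=\tfrac12r_{k_0+1}.$$
Then $r_k\ge r_0/4$. Let $e_k$ be the supremum of $\|\mathcal E_k\|_{r_k,k}$ over admissible base points. We have $e_{K+1}=0$, and $\|\mathcal E_k\|+\|D\mathcal E_k\|\le4e_k/r_0$ everywhere.

Suppose that $\Psi_{k+1}$ has been constructed and
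$$e_{k+1}\le\min\{1/(2C_0),\ \delta r_0/4\}.\tag{4.1}$$
Then (3.2) holds and $\Psi_k$ is defined. Let $q=k+1$ and $r\le r_{k+1}$. From $\Gamma=\bar\Gamma-\bar\Gamma\mathcal E_{k+1}\Gamma$ we obtain
$$\|\Gamma\|_{r,q}\le2C_0,\qquad\|\Gamma-\bar\Gamma\|_{r,q}\le2C_0^2e_{k+1}.\tag{4.2}$$

*Minor tier.* By (3.3), (4.2) and Lemma 2.1, the inequality $\|p_i\|_{r,q}\le r_0$ implies $\|p_i\|_{r,q}\le C/N<r_0$. The latter bound holds at $r=0$. By continuity it holds for all $r\le r_{k+1}$.

Differentiate (3.3), using $D\Gamma=-\Gamma(D^2\bar\Psi_{k+1}+D\mathcal E_{k+1})\Gamma$. This gives
$$\|Dp_i\|_{r,q-1}\le\frac CN\big(1+\|D\mathcal E_{k+1}\|_{r,q-1}+\|Dp_i\|_{r,q-1}\big),$$
and the last term can be absorbed on the left. Next,
$$D(\hat u_i-b_i)=\int_0^1D_pD_m\beta_i(\cdot,tp_i)\,p_i\,dt+D_p\beta_i(\cdot,p_i)\,Dp_i,$$
and $\mathcal E_k=\mathcal E_{k+1}-\frac1N\sum_{i\in\mathcal T_k}L_iD(\hat u_i-b_i)$. Lemma 2.1 and (2.4) now yield
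$$\|\mathcal E_k\|_{r_k,k}\le\|\mathcal E_{k+1}\|_{r_k,q}+\frac{C_1w_k}{N}\Big(1+q^{\sigma-1}\partial_r\|\mathcal E_{k+1}\|_{r,q}\big|_{r=r_k}\Big).$$
Choose $c$ so that $C_1(K+1)^{\sigma-1}/N\le r_0/4$. Then the coefficient of the $r$-derivative is at most $r_{k+1}-r_k$. Convexity in $r$ gives
$$e_k\le e_{k+1}+C_1w_k/N.\tag{4.3}$$

*Major leader.* By (4.2), $\|\hat u_0-b_0\|_{r_{k+1},q}\le Ce_{k+1}$. The second inequality in (2.4) then gives, for some $C_2\ge1$,
$$e_{k_0}\le C_2e_{k_0+1}.\tag{4.4}$$

The constants $C_1,C_2$ depend only on $M,\sigma$. Since $\sum w_k=1$ and (4.4) is used at most once, $e_k\le C_1C_2/N$. As $N\ge1/c$, a small $c$ preserves (4.1) throughout the induction.

Every $\Psi_k$ is thus a diffeomorphism. Propositions 3.1 and 3.2, applied backward from $k=K$, show that every subgame has exactly one equilibrium, with final aggregate $G_k(y)$.

Finally, (3.3) and $\|\Gamma-\bar\Gamma\|\le C/N$ give $|\hat u_i(m)-b_i(m)|\le C(1+|m|)/N$ for all $i$. In the Lipschitz case the bound is $C/N$. The remaining assertions follow from (2.2) and the Lipschitz continuity of the $b_i$. ∎

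**Example 4.1** (nonlinear stochastic games). Without a major leader, let
$$dX_i=(AX_i+Bu_i)\,dt+\Sigma_1\,dW_i+\Sigma_0\,dW_0,$$
with bounded progressively measurable controls and costs
$$\mathbb E\Big\{\int_0^T\big(\tfrac12|u_i|^2+\ell(X_i,X^{(N)})\big)dt+h(X_i(T),X^{(N)}(T))\Big\}.$$
Suppose $\ell,h$ have bounded gradients and uniform Gevrey-$\sigma$ bounds. Take $m$ to be $X^{(N)}$ minus its uncontrolled value, in $L^\infty((dt+\delta_T)\otimes\mathbb P)$. Then (H2) holds with spaces of kind (b).

The linear part of $u_i\mapsto X_i$ has norm $O(T)$ on $L^\infty$ and $O(1)$ on $L^1$. Hence $D_u^2J_i-I$ and $L_iDb_i$ have norm $O(T)$. So (H1) and (H3) hold for all hierarchies, for example when $T$ is small.

### 4.1. The linear-quadratic model

Consider the model of [1]. As there, the initial states are independent with bounded second moments, and those of the minor agents are centered. Let $N_l/N$ and $N_f/N$ be bounded below, and let $R_0$ be invertible. For each group, assume that
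$$\dot P+PA+A^\top P+C^\top PC+Q-\Theta^\top\Sigma\Theta=0,\qquad P(T)=H,$$
has a solution with $\Sigma=R+D^\top PD$ uniformly positive definite, where $\Theta=-\Sigma^{-1}(B^\top P+D^\top PC)$. This is equivalent to uniform convexity of (1.2) for frozen $\mu,\rho$ [15]. The weights may be indefinite.

Take centralized $L^2$ controls and $m=(X_0,X^{(N_l)},x^{(N_f)},X_0(T))$. With the averages frozen, each state is an affine function $X_i[u_i,m]$. Requiring these states to reproduce $m$ gives a linear Volterra equation, whose solution operator is bounded uniformly in $N$ by Gronwall's inequality. This puts the game in the form (2.1). Completing the square gives (H1), and (H2) holds in the quadratic case with $\sigma=1$.

Let $(\Phi,Z)$ solve the backward equation
$$d\Phi=-\big[(A+B\Theta)^\top\Phi+(C+D\Theta)^\top PE_2\mu+PE_1\mu-Q\rho\big]dt+\sum_jZ^jdW_j,\quad\Phi(T)=0.\tag{4.5}$$
Define $Y[m]$ and $Y^0[m]$, both starting from zero, by
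$$\dot Y=(A+B\Theta)Y-B\Sigma^{-1}(B^\top\Phi+D^\top PE_2\mu)+E_1\mu,\qquad\dot Y^0=AY^0+E_1\mu.$$
In all averages, replace $X_i[b_i(m),m]$ by $Y[m]$ and $X_i[0,m]$ by $Y^0[m]$. This defines limiting objects $s^\infty$, $L_0^\infty$ and $\bar\Psi_k^\infty$.

**Corollary 4.1.** *Under these assumptions, consider any hierarchies for which the limiting objects satisfy (H3) uniformly in $N$. For large $N$ the exact equilibrium exists and is unique. Its aggregate is within $O(N^{-1/2})$ of the solution $m^\infty$ of $\bar\Psi_1^\infty(m)=s^\infty$.*

*Proof.* Completing the square gives
$$b_i(m)=\Theta X_i-\Sigma^{-1}(B^\top\Phi_i+D^\top Z_i^i+D^\top PE_2\mu),$$
where $(\Phi_i,Z_i)$ solves (4.5) with the extra term $(C+D\Theta)^\top Z_i^i$ in the bracket. The standard $L^2$ estimate for backward equations gives
$$|\Phi_i-\Phi|+|Z_i^i|=O(|Z^i|),\qquad\sum_i|Z^i|^2=O(|m|^2).$$
Hence $\frac1N\sum_i|Z^i|=O(N^{-1/2}|m|)$. The initial states and stochastic integrals of different minor agents are orthogonal. So, for any subset $S$ of a group,
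$$\Big|\frac1N\sum_{i\in S}\big(X_i[b_i(m),m]-Y[m]\big)\Big|+\Big|\frac1N\sum_{i\in S}\big(X_i[0,m]-Y^0[m]\big)\Big|=O\Big(\frac{1+|m|}{\sqrt N}\Big).$$
Thus $s$, $L_0$ and the coefficients of the affine maps $\bar\Psi_k$ are within $O(N^{-1/2})$ of their limits in norm. Hypothesis (H3) therefore holds for large $N$, and $|\bar m-m^\infty|=O(N^{-1/2})$. Apply Theorem 4.1. ∎

The limiting maps commute with conditioning on the major leader's initial state and noise, so $m^\infty$ is adapted to them. For three tiers, $\bar\Psi^\infty_1(m)=s^\infty$ is the consistency condition of [1, Section 2.1], with conditional expectations and with minor agents who observe the major leader.

## 5. $\varepsilon$-Nash Equilibrium Analysis

In this section the spaces are Hilbert spaces and $|s|\le M$. For the lower bound we assume that each agent can benefit all the others.

**(H4)** There are $h_j\in\mathcal U_j$ with $|h_j|\le1$ such that $\langle\nabla_mJ_i(\bar u_i,\bar m),L_jh_j\rangle\le-M^{-1}$ for all $i\ne j$.

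**Theorem 5.1.** *Assume (H1)–(H3).*

(i) *If $\varepsilon\ge N^{-2}$ and $\varepsilon^{2^{-K}}\le c$, every $\varepsilon$-equilibrium satisfies $|m-\bar m|\le C\varepsilon^{2^{-K}}$.*

(ii) *Suppose that there is no major leader, that (H3) holds for all hierarchies, and that (H4) holds. For $C/N\le\varepsilon\le1$ and any $K$, some hierarchy with at most $K$ tiers has an $\varepsilon$-equilibrium with $|m-\bar m|\ge c\,\varepsilon^{2^{-K}}$.*

For example, take $\varepsilon=N^{-1/2}$ in the setting of (ii). The $\varepsilon$-equilibria of hierarchies with at most $K$ tiers converge uniformly if and only if $\log_2\log N-K\to\infty$. This holds even for quadratic costs, whose exact equilibria converge at every depth.

**Part A of the proof: the upper bound.** Let $\eta_k$ be the supremum of $|u_i-b_i(m)|/(1+|m|)$ over all subgames starting at tier $k$ and all agents moving in them. Put $\eta_{K+1}=0$, and suppose $\eta=\eta_{k+1}$ is small. By (2.2), any continuation from a partial aggregate $y$ at tier $k+1$ satisfies
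$$|m-\bar G_{k+1}(y)|\le C\eta(1+|m|).\tag{5.1}$$

Let a minor agent $i\in\mathcal T_k$ deviate to $b_i(m)$, and put $d=|u_i-b_i(m)|$. By (5.1), the new final aggregate satisfies $|m'-m|\le C\eta(1+|m|)+Cd/N$. Hence
$$\frac{d^2}{2M}\le J_i(u_i,m)-J_i(b_i(m),m)\le\varepsilon+C(1+|m|)|m'-m|+C|m'-m|^2.$$
Since $N^{-2}\le\varepsilon\le c$, this gives $d\le C\sqrt{\varepsilon+\eta}\,(1+|m|)$.

Now let the major leader face $y$. By (5.1), her cost from a control $u$ differs from
$$F(u)=\tfrac12\langle R_0u,u\rangle+f(\bar G_{k+1}(y+L_0u))$$
by at most $C\eta(1+|y+L_0u|)^2$. The uniformly convex function $F$ is minimized at $b_0(\hat m)$, where $\hat m=\bar G_k(y)$. With $d=|u_0-b_0(\hat m)|$ we obtain
$$\frac{d^2}{2M}\le\varepsilon+C\eta(1+|m|+d)^2,\qquad|m-\hat m|\le C\eta(1+|m|)+Cd.$$
Since $b_0$ is Lipschitz, $|u_0-b_0(m)|\le C\sqrt{\varepsilon+\eta}\,(1+|m|)$.

Thus $\eta_k\le C\sqrt{\varepsilon+\eta_{k+1}}$ with $C\ge1$. By induction $\eta_k\le2C^2\varepsilon^{2^{k-K-1}}$, which remains small. Now (2.2) proves (i).

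**Part B of the proof: the lower bound.** Once $2^K\ge\log N$, we have $\varepsilon^{2^{-K}}\ge e^{-1}$. We may therefore reduce $K$ so that $2^K\le2\log N$. Theorem 4.1 then applies.

Fix a small $\theta=\theta(M,\sigma)$. Let $|\mathcal T_k|=\lceil\theta2^{-k}N\rceil$ for $k\ge2$, and put the remaining agents in $\mathcal T_1$. For large $N$, $\sum_{k\ge2}w_k\le\theta$. Set
$$\alpha_K=\theta\sqrt\varepsilon,\qquad\alpha_k=\theta\sqrt{w_{k+1}\alpha_{k+1}}.$$
Taking logarithms and using $\sum k2^{-k}<\infty$ shows that $\alpha_1\ge c\varepsilon^{2^{-K}}$.

Define
$$v_k=\frac1N\sum_{l>k}\alpha_l\sum_{j\in\mathcal T_l}L_jh_j,\qquad S_k=\sum_{l>k}w_l\alpha_l,\qquad m=\bar G_1(s+v_0).$$
Agent $i\in\mathcal T_k$ plays $b_i(m)+\alpha_kh_i$ if no earlier agent has deviated. Otherwise he follows the exact equilibrium. The resulting aggregate is $m$, and $|m-\bar m|\le C\theta$. Only deviations from this path need checking.

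Let $\hat J_i=\min_uJ_i(u,\cdot)$. Its gradient $\gamma_i(\cdot,0)$ is Lipschitz. On the path, agent $i\in\mathcal T_k$ pays at most $\hat J_i(m)+C\alpha_k^2$.

Let $y$ be the partial aggregate on the path after tier $k$, and put $m'=\bar G_{k+1}(y)$. By Theorem 4.1, a deviation $u$ produces a final aggregate within $C(1+|u|)/N$ of $m'$. It therefore costs at least
$$J_i(u,m')-C(1+|u|^2)/N\ge\hat J_i(m')-C/N.$$

We have $\bar\Psi_{k+1}(m)-\bar\Psi_{k+1}(m')=v_k$, and $\bar\Psi_{k+1}-\mathrm{id}$ is $C\theta$-Lipschitz. Thus $m-m'=v_k+O(\theta S_k)$. By (H4),
$$\hat J_i(m)-\hat J_i(m')\le(-M^{-1}+C\theta)S_k\le-S_k/(2M).$$
The gain from deviating is at most $C\alpha_k^2-S_k/(2M)+C/N$. This is at most $\varepsilon$, because $\alpha_k^2\le\theta^2S_k$ for $k<K$ and $\alpha_K^2=\theta^2\varepsilon$.

Finally, pair $v_0$ with $\nabla_mJ_i(\bar u_i,\bar m)$ for some $i\in\mathcal T_1$. By (H4), $|v_0|\ge c\alpha_1$. Since $\bar\Psi_1$ is Lipschitz, $|m-\bar m|\ge c\alpha_1$. ∎

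## 6. Special Case

We now show that the depth condition in Theorem 4.1 is sharp. There is no major leader, all spaces are $\mathbb R$, and
$$m=s+\frac1N\sum_iu_i,\qquad J_i=\tfrac12u_i^2-g(m).\tag{6.1}$$
Here $b_i=0$ and $\bar\Psi_k=\mathrm{id}$. The zero control is dominant in the mean-field game, and $\bar m=s$ for every $g$.

Let $g_0$ be any function with
$$g_0(0)=0,\qquad M^{-1}\le g_0'\le M,\qquad|g_0^{(j)}|\le M^j(j!)^{3/2}\quad(j\ge2).$$
For $\sigma>2$ put
$$\phi(x)=\exp\big(-x^{-1/(\sigma-1)}-(1-x)^{-2}\big)\ \text{ on }(0,1),\qquad\phi=0\ \text{ elsewhere}.$$
This standard bump is of Gevrey class $\sigma$ on $\mathbb R$, and of class $3/2$ on $[b,\infty)$ for each $b>0$. Let
$$g=g_0+\kappa\phi,\qquad0<\kappa\le(8M\|\phi'\|_\infty)^{-1}.$$
Then $g'\ge1/(2M)$, and (6.1) satisfies (H1)–(H3) with index $\sigma$ and a larger constant. In this section constants may also depend on $\kappa$. Define $s_*<0$ by
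$$\tau(s_*)=1,\qquad\tau(a)=\int_a^0\frac{dx}{\sqrt{2|g_0(x)|}}.$$

**Theorem 6.1.** *Let the hierarchy consist of $K$ tiers of $n$ agents, where $N=nK\to\infty$ and $K^{\sigma-1}/N\to\infty$. Then (6.1) has exact equilibria whose aggregates satisfy*
$$m_N\longrightarrow\begin{cases}0,&s_*<s\le0,\\ s,&s\notin[s_*,0].\end{cases}$$
*If $n=1$, this holds for every sequence of exact equilibria.*

The interval $(s_*,0)$ on which the mean-field limit fails does not depend on the size $\kappa$ of the perturbation.

### 6.1. Construction of an equilibrium

From now on $k$ counts the tiers that have yet to move, and $V_k(s)$ is the final value of $g(m)$ when they face $s$. Start from $V_0=g$. Suppose that $V_k$ is nondecreasing and right-continuous, and that $V_k-g$ is bounded.

Let $y(z)$ be the largest maximizer of
$$y\mapsto V_k(y)-\tfrac12N^2(y-z)^2.\tag{6.2}$$
This is the problem of an agent whose tier-mates bring the partial aggregate to $z$. Maximizers exist by upper semicontinuity, and they lie a bounded distance to the right of $z$. Adding two optimality inequalities shows that they are nondecreasing in $z$. Upper semicontinuity then makes $y(\cdot)$ right-continuous.

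Consequently $\psi(z)=nz-(n-1)y(z)$ is right-continuous and lower semicontinuous, and $z-\psi(z)$ is bounded and nonnegative. Hence
$$z(s)=\max\{z:\psi(z)\le s\}$$
satisfies $z(s)\ge s$ and $\psi(z(s))=s$. It is nondecreasing and right-continuous.

Let each agent of the tier facing $s$ play $N(y(z)-z)$, where $z=z(s)$. His tier-mates then bring the partial aggregate to $z$, so this is a Nash equilibrium. The function
$$V_{k+1}(s)=V_k\big(y(z(s))\big)$$
has the same properties as $V_k$. We have thus constructed an exact equilibrium.

The construction has three immediate consequences.

- **(P1)** $V_{k+1}\ge V_k$.
- **(P2)** $V_k$ on $[b,\infty)$ depends only on $g$ on $[b,\infty)$.
- **(P3)** If $\hat y$ maximizes (6.2) at $\hat z$ and $n\hat z-(n-1)\hat y\le s$, then $V_{k+1}(s)\ge V_k(\hat y)$. Indeed, $\psi(\hat z)\le s$, so $\hat z\le z(s)$.

Let $V_k^0$ be the functions obtained from $g_0$. By Theorem 4.1 with index $3/2$, they are smooth for large $N$, and
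$$\tfrac1{2M}\le(V_k^0)'\le2M,\qquad|(V_k^0)''|\le C,\qquad|V_k^0-g_0|\le C/N.\tag{6.3}$$
Put $\lambda=N^2/n=NK$. Then $V^0_{k+1}=V_k^0\circ y_k^0$, where the bijection $y_k^0$ is determined by the first-order condition
$$\lambda\big(y_k^0(s)-s\big)=(V_k^0)'\big(y_k^0(s)\big).\tag{6.4}$$

Choose a Gevrey-$3/2$ function $\chi$ with values in $[0,1]$, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$, with $|\chi'|\le3$. For $b>0$, the function $g_0+\kappa\chi(\cdot/b)\phi$ is increasing, is of class $3/2$, and equals $g$ on $[b,\infty)$. Theorem 4.1 and (P2) give
$$V_K(b)\to g(b)\quad(b>0),\qquad\text{and hence}\qquad V_K(0)\to0.\tag{6.5}$$

### 6.2. Formation of a jump

Define
$$a_k=\min\{s:V_k(s)\ge0\},\qquad d_k=-V_k^0(a_k).$$
We have $a_0=0$, and $a_k$ is nonincreasing by (P1).

**Lemma 6.1.** *$V_k=V_k^0$ outside $[a_k,1]$. In particular $d_k\ge0$, and $V_k$ jumps by at least $d_k$ at $a_k$.*

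*Proof.* On $[1,\infty)$ use (P2). To the left of $a_k$ we argue by induction, the case $k=0$ being clear. If $V_{k+1}(s)<0$, then $y=y(z(s))<a_k$, so $V_k=V_k^0$ near $y$. The first-order condition for (6.2), together with $y-s=n(y-z(s))$, is (6.4). Hence $y=y_k^0(s)$ and $V_{k+1}(s)=V^0_{k+1}(s)$. ∎

**Lemma 6.2.** *Fix $\theta\in(0,\frac12)$. For large $N$, $d_k\ge c\theta/N$ whenever $\theta K\le k\le K$.*

*Proof.* Put
$$\Lambda_k=\sup_s\,\big(V_k(s)-V_k^0(s)\big)e^{-\lambda V_k^0(s)}.$$
Testing at $s=\lambda^{-(\sigma-1)/\sigma}$ gives the first bound below, and Lemma 6.1 gives the second:
$$\Lambda_0\ge e^{-C\lambda^{1/\sigma}},\qquad\Lambda_k\le(C+d_k)e^{\lambda d_k}\le Ce^{2\lambda d_k}.\tag{6.6}$$
We show that $\Lambda_k$ grows geometrically.

Let $U(s)=\max_y[V_k(y)-\frac\lambda2(y-s)^2]$, and define $U^0$ in the same way from $V_k^0$. By (6.3) and (6.4), the maximizer for $U^0(s)$ is $y_k^0(s)$. The function $F=U-U^0$ is continuous and compactly supported, and $F\ge(V_k-V_k^0)\circ y_k^0$. Hence $Fe^{-\lambda V^0_{k+1}}$ attains a maximum $\Lambda\ge\Lambda_k>0$ at some point $\hat s$.

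Let $\hat y$ be a maximizer for $U(\hat s)$, and put $y^0=y_k^0(\hat s)$. For all $s$,
$$V_k(\hat y)-\tfrac\lambda2(\hat y-s)^2\le U(s)\le U^0(s)+\Lambda e^{\lambda V^0_{k+1}(s)},$$
with equality at $\hat s$. The two outer functions are smooth, so their derivatives agree there. This gives
$$\hat y-y^0=F(\hat s)\,(V^0_{k+1})'(\hat s).$$
By convexity of the square, (6.4) and (6.3),
$$\begin{aligned}V_k(\hat y)-V_k^0(y^0)&=F(\hat s)+\tfrac\lambda2\big[(\hat y-\hat s)^2-(y^0-\hat s)^2\big]\\&\ge F(\hat s)+\lambda(y^0-\hat s)(\hat y-y^0)\ \ge\ \Big(1+\frac1{4M^2}\Big)F(\hat s).\end{aligned}$$

Equal controls leading from $\hat s$ to $\hat y$ maximize $V_k(\hat s+\frac1N\sum u_i)-\frac12\sum u_i^2$ over all profiles of the tier. In particular, $\hat y$ maximizes (6.2) at $\hat z=\hat y-(\hat y-\hat s)/n$. So (P3) gives $V_{k+1}(\hat s)\ge V_k(\hat y)$, and therefore
$$\Lambda_{k+1}\ge\Big(1+\frac1{4M^2}\Big)\Lambda_k.$$

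With (6.6), this yields $2\lambda d_k\ge ck-C\lambda^{1/\sigma}$. The assumption $K^{\sigma-1}/N\to\infty$ says exactly that $\lambda^{1/\sigma}=o(K)$. Since $K/\lambda=1/N$, the lemma follows. ∎

### 6.3. Propagation of the jump

**Lemma 6.3.** *$a_K\to s_*$.*

*Proof.* We first show that
$$\frac{\sqrt{2d_k}}K\le a_k-a_{k+1}\le\frac{\sqrt{2\big(V_K(0)+|g_0(a_{k+1})|\big)}}K.\tag{6.7}$$

At $\hat z=a_k-\sqrt{2d_k}/N$, the choice $y=a_k$ gives at least $-d_k$ in (6.2). By Lemma 6.1, every $y<a_k$ gives less. Hence all maximizers satisfy $\hat y\ge a_k$, and (P3) gives the left inequality.

For the right inequality, take $s=a_{k+1}$, $z=z(s)$ and $y=y(z)$. Then $y\ge a_k$, and by (P1),
$$\tfrac12N^2(y-z)^2\le V_k(y)-V_k(z)\le V_K(0)-g_0(s).$$
Now use $a_k-s\le y-s=n(y-z)$.

By (6.5) and (6.7), the $a_k$ are bounded and their increments are $O(1/K)$. For each $b>0$, summing the upper bound gives
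$$\int_{a_K}^0\frac{dx}{\sqrt{2(b+|g_0(x)|)}}\le1+o(1).$$
Letting $b\downarrow0$, we obtain $\liminf a_K\ge s_*$.

Now let $k\ge\theta K$. By Lemma 6.2, $N\sqrt{d_k}\to\infty$ uniformly in such $k$. So (6.4) and (6.7) give
$$y_k^0(a_{k+1})\le a_{k+1}+\frac{2M}{NK}\le a_k-\frac{\sqrt{d_k}}K.$$
Applying $-V_k^0$ yields $d_{k+1}\ge d_k+\sqrt{d_k}/(2MK)$. Thus $x_k=(2MK)^2d_k$ satisfies
$$x_{k+1}\ge x_k+\sqrt{x_k}.$$

Starting from at least $c\theta/N$, this sequence exceeds $\frac12$ within $O(\log\log N)=o(K)$ steps. After that, $\sqrt{x_k}$ increases by at least $\frac13$ per step. Hence $d_k\ge(\theta/8M)^2$ for $k\ge2\theta K$ and large $N$.

Moreover, $|g_0(a_{k+1})|=d_k+o(1)$ uniformly, by (6.3). For $k\ge2\theta K$, the lower bound in (6.7) therefore gives
$$\tau(a_{k+1})-\tau(a_k)\ge\frac{1-o(1)}K.$$
So $\liminf\tau(a_K)\ge1-2\theta$. Since $\theta$ is arbitrary, $\limsup a_K\le s_*$. ∎

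**Proof of Theorem 6.1.** In the constructed equilibrium, $g(m_N)=V_K(s)$.

- If $s<s_*$, then eventually $V_K(s)=V_K^0(s)$, which tends to $g(s)$.
- If $s_*<s\le0$, then eventually $0\le V_K(s)\le V_K(0)$, which tends to $0$.
- If $s>0$, then $V_K(s)\to g(s)$ by (6.5).

Since $g^{-1}$ is continuous, the first assertion follows.

Now let $n=1$. We claim that in any exact equilibrium, after any history with $k$ agents remaining and partial aggregate $s$, the final value of $g(m)$ lies in $[V_k(s-),V_k(s)]$. This is clear for $k=0$.

Assume it for $k$. An agent with $k$ successors maximizes $v(y)-\frac12N^2(y-s)^2$, where $V_k(y-)\le v(y)\le V_k(y)$. Approaching any point from the right shows that his supremum equals the maximum of (6.2) at $z=s$. His choice $y$ therefore maximizes (6.2), and $v(y)=V_k(y)$. Since maximizers are monotone,
$$V_{k+1}(s')\le v(y)\le V_{k+1}(s)\qquad\text{for all }s'<s.$$
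This proves the claim. The limit of $V_K$ is continuous away from $s_*$, so all exact equilibria have the same limit there. ∎

**Example 6.1.** Take $g_0(m)=m$, so that $s_*=-\frac12$. On $[0,1]$ consider
$$dX_i=u_i\,dt+\Sigma_1\,dW_i,\quad X_i(0)=s,\qquad J_i=\tfrac12\mathbb E\int_0^1u_i^2\,dt-g\big(\mathbb EX^{(N)}(1)\big).$$
The unique cheapest control with a given value of $\mathbb E\int_0^1u_i\,dt$ is constant, so the preceding proof applies. Let $-\frac12<s<0$, and let the agents commit one at a time. The mean-field solution gives $\mathbb EX^{(N)}(1)=s$. For every $\kappa$ in the range above, however small, all exact equilibria give $\mathbb EX^{(N)}(1)\to0$.

**Remark 6.1.** Two cases are not decided here. The first is $\sigma=2$ with $K>cN$. The second concerns noise. Theorem 4.1 requires no nondegeneracy, and it is sharp in that generality. In Example 6.1 the noise does not enter the argument of $g$. Nondegenerate noise inside a nonlinear cost may allow weaker regularity.
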